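# The Price of the Minimum Spanning Tree in Min-Max Covers of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much is lost when the nodes of a weighted graph must be covered using only the edges of a minimum spanning tree. For covers by $k$ unrooted trees, where the heaviest tree is to be as light as possible, the worst-case loss is a factor of exactly $17/5$. For covers by $k$ unrooted tours it is exactly $4$. Both upper bounds hold for every minimum spanning tree and every $k$, and they are achieved by polynomial time algorithms that read only the spanning tree. The constant $17/5$ is twice the First Fit ratio of bin packing, and its proof uses the inverse of the First Fit weight function.

**Keywords:** Approximation Algorithms; Minimum Spanning Trees; Tree Covers; Vehicle Routing; Bin Packing.

## 1 Introduction

Consider the "Nurse station location" problem of Even, Garg, Könemann, Ravi and Sinha [2] in winter. The town clears only the cheapest set of roads that keeps all patients connected, namely a minimum spanning tree (MST). It does so without knowing the number $k$ of nurses on duty. How much longer does the longest round become when the nurses must stay on the cleared roads?

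The question comes from the unrooted algorithm of [2], which never uses an edge outside the MST. Its ratio of 4 therefore bounds the gap between the best $k$-tree cover of a graph and the best $k$-tree cover of its MST. We call the worst such gap the *price of the MST*. We determine it both for trees and for tours.

**Previous and related work.** Even et al. [2] and Arkin, Hassin and Levin [1] gave 4-approximations for min-max $k$-tree cover that work from the MST. The results of [2] bound the price by 4 for trees and by 8 for tours. We have not found a study of the price itself. Khani and Salavatipour [8] obtained a 3-approximation that uses other edges, chosen by a matching computation. Xu and Wen [11] showed that it is NP-hard to achieve a ratio below $3/2$.

For unrooted tours, also known as min-max cycle cover, Yu and Liu [12] gave a 5-approximation. The smallest published ratio that we know of is $13/3$, due to Guo et al. [4].

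Kaul, Luo, Mnich and Röglin [7] adapted the algorithm of [2] to approximate all monotone symmetric norms at once. If the trees must be node-disjoint, the MST-based guarantee in general graphs is only $k$; see Qiao, Chen, Lin and Wang [9].

**Our results and techniques.** For unrooted covers, the price of the MST is exactly $17/5$ for trees and exactly $4$ for tours. The lower bounds hold even if the MST is used only to divide the nodes among the nurses, who may then travel on all edges. In particular, no deterministic algorithm that sees only the MST can reach the ratio 3 of [8].

The upper bounds are algorithmic. Given an MST with $n$ nodes and integral weights of total $W$, our algorithms take $O(n\log n\log W)$ time. For trees, this lowers from 4 to $17/5$ the best ratio that we know to be achievable in near-linear time. For tours, the ratio 4 is below the published ratios above. It comes from treating tours directly, as proposed at the end of [2].

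The tree algorithm cuts the MST into pieces from the leaves up. When it is forced to cut off a light piece, it may tie the current node to an artificial root and update the spanning tree. We count the pieces by extending the exchange argument of [2, Lemma 1] and weighing subtrees with the inverse of the First Fit weight function of Johnson, Demers, Ullman, Garey and Graham [6]. The matching lower bound borrows the geometrically growing perturbations of their First Fit example. The tour algorithm is a variant of Kruskal's algorithm in the style of Imielińska, Kalantari and Khachiyan [5]. We analyze it by moat growing, as in Goemans and Williamson [3].

**Organization.** Section 2 contains the definitions and Section 3 the lower bounds. The algorithms are in Section 4. Section 5 lists open questions.

## 2 Problem definition

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ nodes and positive integral edge weights $w$, and $1\le k<n$. We rescale the weights when convenient.

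**Tree covers and tour covers.** A *$k$-tree cover* is a family of at most $k$ subtrees of $G$ that together contain all nodes. The trees may overlap, and a single node counts as a tree. The cost of the cover is the weight of its heaviest tree, and $B_k(G)$ is the least possible cost.

A *tour* is a closed walk, and its length counts every traversal of an edge. We define *$k$-tour covers* and their least cost $L_k(G)$ in the same way. Clearly $B_k(G)\le L_k(G)\le 2B_k(G)$.

**Price of the MST.** The price for trees is the supremum of $B_k(M)/B_k(G)$ over all graphs $G$, all MSTs $M$ of $G$, and all $k$. The price for tours is the supremum of $L_k(M)/L_k(G)$.

We use three standard facts.

- **(F1)** A spanning tree is minimum if and only if each other edge weighs at least as much as every edge on the tree path between its ends. If all these inequalities are strict, the MST is unique.
- **(F2)** For every $t$, the edges of weight at most $t$ form the same components in an MST as in the graph. Hence the MST path between two nodes minimizes the weight of the heaviest edge.
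- **(F3)** When an edge is added to a graph, a new MST is obtained by adding the edge to the old MST and deleting a heaviest edge of the resulting cycle.

## 3 Lower bounds

Both constructions use a *spider*, which consists of $N$ paths (*legs*) that share one end (the *center*). The other end of a leg is its *tip*. With $k=N-1$, some nurse must visit two tips.

**Theorem 1** *For every $\varepsilon>0$ there are a weighted tree $M$ and an integer $k$ with the following property. For any $k$ sets that cover the nodes of $M$, there is a graph $G$ with unique MST $M$ such that one of the sets is contained in no tree of $G$ lighter than $(17/5-\varepsilon)B_k(G)$. In particular, the price for trees is at least $17/5$.*

**Proof** Fix a large integer $m$. For $0\le j\le m$, let $x_j=4^{j-m}/30$ and $n_j=336\cdot10^{m-j}$. The spider $M$ has the following legs for each $j$, with edge weights listed from the center outward:

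- $n_j$ legs of type $j^-$, with weights $\frac15-x_j,\ \frac12+x_j,\ 1$;
- $2n_j$ legs of type $j^+$, with weights $\frac15+x_j,\ \frac12-x_j,\ 1$.

Every leg weighs $17/10$. Let $N=3\sum_j n_j$ be the number of legs, and let $k=N-1$.

Each leg has an inner node, a middle node and a tip. The *size* of such a node is the weight of its edge toward the center. This is also the heaviest edge on its path to the center. The *load* of a group of nodes is its total size minus its smallest size. We group the nodes other than the center as follows.

1. Pair up the tips. Each pair has load 1.
2. For each $j$, group each middle node of type $j^-$ with two middle nodes of type $j^+$. The load is 1.
3. For each $j<m$, form groups of five inner nodes of type $j^-$ and one of type $(j+1)^+$. The numbers agree because $n_j=10n_{j+1}$. The load is $4(\frac15-x_j)+(\frac15+4x_j)=1$.
4. Divide the inner nodes of type $0^+$ into groups of six. The load is $1+5x_0$.
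5. Divide the 336 inner nodes of type $m^-$ into 48 groups of seven. These nodes have size $1/6$, so the load is 1.

The number of groups is $N/2+N/3+(N-336)/6+48=N-8$.

Now take any $k$ sets that cover the nodes. One of them contains two tips. Remove the six nodes of these two legs from their groups, which increases no load. Within each group, sort the nodes by size and join consecutive nodes by a new edge whose weight is the larger size plus $x_0$. Let $G$ be the resulting graph. By (F1), $M$ is its unique MST.

Each group is spanned by a path of weight at most its load plus $6x_0$. Seven single-node trees cover the center and the removed nodes. Hence $B_k(G)\le1+11x_0$. No new edge touches the two chosen legs, so every tree containing their tips weighs at least $17/5$. Since $x_0\to0$ as $m\to\infty$, the first claim follows. For the second, apply the first to the node sets of an optimal cover of $M$. □

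**Theorem 2** *Theorem 1 also holds for tours, with $L_k$ in place of $B_k$ and $4$ in place of $17/5$.*

**Proof** Let $M$ be a spider with $N=2m(m+1)+2$ legs, each made of $m$ unit edges, and let $k=N-1$. One of the $k$ sets contains two tips. Set aside the $2m$ non-center nodes of these two legs. Join every two nonadjacent remaining nodes by an edge of weight $1+1/m$. Then $M$ is the unique MST of the resulting graph $G$.

The $2m^2(m+1)+1$ remaining nodes can be divided into $2m^2+1$ groups of at most $m+1$ nodes. One tour per group and $2m$ single-node tours make $k$ tours in all. Hence $L_k(G)\le(m+1)(1+1/m)$. A tour through the two tips has length at least $4m$, and the ratio tends to 4. □

## 4 Covering from the minimum spanning tree

### 4.1 $k$-tree cover

#### 4.1.1 Algorithm.

Algorithm Anchored-Cover receives an MST $M$ of $G$, the number $k$, and a bound $B>0$. It either returns a $k$-tree cover of $M$ of cost at most $3.4B$, or correctly reports that $B<B_k(G)$.

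The algorithm maintains a tree $H$ rooted at a new node $\rho$. Edges at $\rho$ are called *anchors*, and they never appear in the output. Parents and children refer to the current $H$. For a node $v\ne\rho$, let $\beta(v)$ be the largest edge weight on the path from $v$ to $\rho$ in $H$.

Each node other than $\rho$ is either *finished* or *unfinished*. An unfinished node holds a collection of *bundles*, which are edge-disjoint subtrees of $M$ containing that node.

---

**Algorithm 1** Anchored-Cover$(M,k,B)$: compute a $k$-tree cover of $M$ of cost at most $3.4B$.

1. Divide all weights by $B$ and discard the edges heavier than 1. Run Lines 2–9 on each component.
2. Let $H$ be the component, with $\rho$ joined to an arbitrary node $r$ by an anchor of weight $0.2$. All nodes are unfinished and hold no bundles.
3. While some node is unfinished, run Lines 4–9.
4. Choose an unfinished node $v$ whose children are all finished.
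5. While two bundles at $v$ weigh at most $3.4$ together, replace them by their union.
6. Let $d$ be the weight of the second lightest bundle at $v$, or $\infty$ if there is none. Set $\theta=0.2$ if $d<1.9$, $\theta=0.3$ if $1.9\le d<2$, and $\theta=1$ otherwise.
7. **If** $\beta(v)>\theta$: delete from $H$ a heaviest edge of the path from $v$ to $\rho$, and add an anchor $\rho v$ of weight $\theta$.
8. **Else if** $v$ is a child of $\rho$: output all bundles at $v$, or the tree $\{v\}$ if there are none. Mark $v$ finished.
9. **Else:** let $K$ be the lightest bundle at $v$ if some bundle there weighs less than 2, and let $K=\{v\}$ otherwise. Output all other bundles at $v$. Add the parent edge of $v$ to $K$, and give the result to the parent as a new bundle. Mark $v$ finished.
10. If more than $k$ trees were output in total, **return** fail. Otherwise **return** these trees.

---

The purpose of Line 7 is as follows. A piece of weight at least 2 can always be charged to the optimum. When Line 5 leaves a lighter piece that must be output, our charging needs the path from $v$ to $\rho$ to consist of light edges. Line 7 creates such a path. It leaves $v$ unfinished, because the former parent of $v$ may have become its child.

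#### 4.1.2 Correctness and approximation ratio.

We use the scaled weights, so that $B=1$. By (F2), the components in Line 1 are also the components of $G$ without its edges heavier than 1. In Lemmas 1–4 we fix one such component and call it $G$. Let $G^+$ be $G$ together with $\rho$ and all anchors created so far, including the deleted ones.

Lemma 1 describes the output. We then define a number $Y$, and compare it with the optimum in Lemma 3 and with the output in Lemma 4.

**Lemma 1** *The loop runs at most $3n$ times. When it ends, the following hold for the final $H$ and $\beta$.*

*(a) $H$ is an MST of $G^+$, and $0.2\le\beta(v)\le1$ for all $v$.*

*(b) The output trees are subtrees of $M$ of weight at most $3.4$. They cover all nodes and partition the edges of $H$ other than anchors.*

*(c) Let $Q$ be a tree output at $v$. If $v$ is a child of $\rho$, assume that $Q$ is not the lightest such tree. Then $w(Q)>1.7$. Moreover, $w(Q)\ge1.9$ if $\beta(v)>0.2$, and $w(Q)\ge2$ if $\beta(v)>0.3$.*

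*(d) The anchor $\rho r$ is still in $H$. If $v\ne r$ has an anchor of weight $\theta$ in $H$, then $v$ outputs at least one bundle, and each tree output at $v$ weighs more than $1.7-\theta$.*

**Proof** By (F3), $H$ is an MST of $G^+$ at all times. Every anchor weighs at least $0.2$ and every edge weighs at most 1, so (a) holds. By (F2), no value $\beta(v)$ ever increases. Line 7 strictly lowers $\beta(v)$ to $0.3$ or to $0.2$, so it is applied at most twice to each node. Every other iteration finishes a node.

By induction, all descendants of a finished node are finished. Indeed, the path in Line 7 then contains no finished node, and Line 7 changes parents only along this path. It follows also that a finished node keeps its parent and its subtree.

Each non-anchor edge of the final $H$ enters one bundle, when its lower end is finished. Bundles are never split, and each ends up in an output tree. A bundle created in Line 9 weighs less than 3, and one created in Line 5 weighs at most $3.4$. Each node is covered by its parent edge or in Line 8. This proves (b).

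For (c), consider the iteration that finishes $v$. If $Q$ is the lightest bundle, it is output in Line 9 and weighs at least 2. Otherwise $w(Q)\ge d$. Any two bundles weigh more than $3.4$ together, so $d>1.7$. The final $\beta(v)$ is at most the value of $\theta$ in this iteration. The other two bounds now follow from Line 6.

For (d), note that Line 7 deletes only edges heavier than $0.2$, so $\rho r$ survives. Consider the iteration that created the final anchor of $v\neq r$. In it $d<1.7+\theta$. The two lightest bundles weigh more than $3.4$ together, so every bundle at $v$ weighs more than $1.7-\theta$.

At that moment all children of $v$ are finished. Hence $v$ later receives at most one more bundle, from its former parent. If this bundle weighs at most $1.7-\theta$, it fits together with the lightest old bundle. No two old bundles fit together, so Line 5 merges the new bundle with an old one. In all cases the final bundles weigh more than $1.7-\theta$. □

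Define $h$ on $[0,1]$ by linear interpolation between the values
$$h(0)=0,\qquad h(0.2)=\tfrac16,\qquad h(0.5)=\tfrac13,\qquad h(0.7)=h(1)=\tfrac12 .$$
Extend it to $[0,\infty)$ by $h(x+1)=h(x)+\frac12$. Then $h$ is nondecreasing and $h(1.7)=h(2)=1$. On $[0,0.7]$ it is the inverse of the weight function of [6].

**Lemma 2** *(a) $h(x+z)\le h(x)+h(z)$ for all $x,z\geq 0$.*

*(b) $h(x)\le5x/6$ for all $x\geq0$.*

*(c) If $0.2\le a\le0.4$ and $x\ge a$, then $h(x)\le x/(1+a)$.*

**Proof** The slope of $h$ is $5/6$ on the set $J=\bigcup_{i\ge0}[i/2,\ i/2+0.2]$ and at most $5/9$ elsewhere. This gives (b).

For (a), we may subtract the integer part of $z$ and assume $z<1$. If $z\ge0.7$, then $h(x+z)-h(x)\le\frac12=h(z)$. Suppose that $z<0.7$. Among all intervals of length $z$, the interval $[0,z]$ has the largest intersection with $J$. On the rest of $[0,z]$ the slope is exactly $5/9$. Hence $h$ grows at least as much on $[0,z]$ as on $[x,x+z]$.

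For (c), note that on $[0.2,0.5]$ the graph of $h$ is a chord of the concave function $x/(1+x)$. So $h(x)\le x/(1+x)\le x/(1+a)$ for $a\le x\le0.5$. For $x\ge0.5$ it suffices to show that $h(x)\le5x/7$. This holds at $0.5$ and at $0.7$, and hence between them. Checking the breakpoints gives $h(x)\le x/2+0.15$ everywhere, and this is at most $5x/7$ for $x\ge0.7$. □

From now on, $H$ and $\beta$ have their final values. Let $p(v)$ be the weight of the parent edge of $v$, and let $p(X)=\sum_{v\in X}p(v)$. Call $v$ *low* if $\beta(v)\le0.3$, and *high* otherwise. Children of $\rho$ are low, and descendants of high nodes are high.

A *branch* consists of a high node whose parent is low, together with all its descendants. The branches partition the high nodes. Put
$$Y=\sum_{v\text{ low}}\frac{p(v)}{1+\beta(v)}+\sum_{\text{branches }A}h\bigl(p(A)\bigr).$$

**Lemma 3** *If $G$ can be covered by $k^*$ trees of weight at most 1, then $Y\le k^*$.*

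**Proof** Assign each node to one covering tree that contains it. Let $T$ be one of the trees and let $S\ne\emptyset$ be the set assigned to it. We prove that
$$\sum_{v\in S\text{ low}}\frac{p(v)}{1+\beta(v)}+\sum_Ah\bigl(p(S\cap A)\bigr)\le1.\tag{1}$$
Summing (1) over the trees and applying Lemma 2(a) then gives the lemma.

For each branch $A$ that meets $S$, choose a node $v_A\in S\cap A$ with no proper ancestor in $S\cap A$. Let $e_A$ be a heaviest edge on the path from $v_A$ to $\rho$. Since $w(e_A)=\beta(v_A)>0.3$, the lower end of $e_A$ lies in $A$.

Start with the parent edges of the nodes of $S$, and replace the parent edge of each $v_A$ by $e_A$. Call the resulting set $D$. These edges are distinct by the choice of $v_A$. The edges of $D$ with lower end in $A$ have total weight
$$s_A=p(S\cap A)-p(v_A)+\beta(v_A)\ \ge\ \max\{p(S\cap A),\ \beta(v_A)\}.$$

Every component of $H-D$ that avoids $\rho$ contains a node of $S$. Indeed, its top node is either in $S$ or is the lower end of some $e_A$. In the latter case, the path from that node down to $v_A$ contains no edge of $D$.

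Among the low nodes of $S$ and the nodes $v_A$, let $u$ minimize $\beta$, and put $a=\beta(u)$. Add to $G^+$ an edge $\rho u$ of weight $a$. By (F1), $H$ is still an MST. The union of $H-D$, $T$ and the new edge is connected and spanning, so it weighs at least $w(H)$. Therefore
$$\sum_{v\in S\text{ low}}p(v)+\sum_As_A=w(D)\le1+a.\tag{2}$$
Here and below, $A$ ranges over the branches that meet $S$. Each $s_A$ is at least $a$. Since $h$ is nondecreasing, it suffices to prove (1) with $s_A$ in place of $p(S\cap A)$.

Suppose that $a\le0.4$. A low node $v\in S$ contributes at most $p(v)/(1+a)$. By Lemma 2(c), a branch contributes at most $s_A/(1+a)$. So (2) implies (1).

Suppose that $a>0.4$. Then $S$ has no low node. Write the numbers $s_A$ as $s_1\ge\dots\ge s_q\ge a$. Since $4a>1+a$, inequality (2) gives $q\le3$.

- If $q=1$, then $h(s_1)\le h(2)=1$.
- If $q=2$, then $s_1\le1$ by (2), and both terms are at most $\frac12$.
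- If $q=3$, then $s_1+s_2\le1$ by (2). If $s_1\le0.5$, each term is at most $\frac13$. Otherwise $s_1=0.5+\delta$ with $0<\delta<0.1$, and $s_3\le s_2\le0.5-\delta$. The sum is then at most $\bigl(\frac13+\frac56\delta\bigr)+2\bigl(\frac13-\frac59\delta\bigr)<1$.

This proves (1). □

**Lemma 4** *The algorithm outputs fewer than $Y+1$ trees on $G$.*

**Proof** Add each anchor $\rho v$ of $H$ to the lightest tree output at $v$. By Lemma 1(b), the output trees now partition the edges of $H$. We distribute at most $Y$ among them, so that one tree receives a positive amount and every other tree receives at least 1.

Consider a branch $A$. Let $q_A$ be the number of trees output at its nodes, and let $K_A$ be the bundle that its top node gave to its parent. These trees and $K_A$ partition the parent edges of the nodes of $A$. By Lemma 1(c), $p(A)\ge2q_A+w(K_A)$, and hence
$$h(p(A))\ge q_A+h(w(K_A)).$$
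Give 1 to each of the $q_A$ trees, and give $h(w(K_A))$ to the output tree that contains $K_A$.

Call the parent edge of a low node $u$ a *low edge of level $\beta(u)$*. Give $p(u)/(1+\beta(u))$ to the tree that contains this edge.

It remains to consider a tree $Q$ output at a low node $v$. It is an edge-disjoint union of low edges and whole bundles $K_A$. Let $y(Q)$ be the amount it receives.

*Claim 1: If $\beta(v)=0.2$, or if $Q$ contains an anchor, then $y(Q)\ge h(w(Q))$.*

Fix a level $b$ that occurs in $Q$, and let $x$ be the total weight of the low edges of $Q$ of level $b$. These edges contribute $x/(1+b)$. If $b=0.2$, this is at least $h(x)$ by Lemma 2(b).

If $b>0.2$, take one of these edges. The path from its lower end to $\rho$ contains an edge of weight $b$, and that edge also has level $b$. It lies in $Q$, because the part of the path above $Q$ is empty or has weights at most $0.2$. Thus $x\ge b$, and Lemma 2(c) gives $x/(1+b)\ge h(x)$.

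Summing over the levels and the bundles $K_A$, and applying Lemma 2(a), proves the claim.

*Claim 2: If $w(Q)\ge1.9$, then $y(Q)\ge1$.*

Let $x$ be the total weight of the low edges of $Q$. By Lemma 2(a), $y(Q)\ge x/1.3+h(w(Q)-x)$. There are three cases.

- If $x\le0.2$, this is at least $h(1.7)=1$.
- If $0.2<x<0.3$, it is at least $\frac2{13}+h(1.6)=\frac2{13}+\frac{11}{12}>1$.
- If $x\ge0.3$, Lemma 2(c) and (a) show that it is at least $h(w(Q))\ge1$.

Now suppose that $Q$ contains no anchor. If $\beta(v)=0.2$, then $w(Q)>1.7$ by Lemma 1(c), and Claim 1 gives $y(Q)\ge1$. If $\beta(v)>0.2$, then $w(Q)\ge1.9$ by Lemma 1(c), and Claim 2 gives $y(Q)\ge1$.

If $Q$ contains an anchor and $v\ne r$, then $w(Q)>1.7$ by Lemma 1(d), and Claim 1 gives $y(Q)\ge1$. The one remaining tree contains $\rho r$ and receives at least $1/6$. □

**Lemma 5** *If $B\ge B_k(G)$ for the input graph $G$, then Anchored-Cover succeeds.*

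**Proof** Every tree of an optimal cover lies in one component of Line 1. Suppose that a component contains $k^*$ of these trees. By Lemmas 3 and 4, the algorithm outputs fewer than $k^*+1$ trees there, and hence at most $k^*$. Summing over the components gives at most $k$ trees. □

#### 4.1.3 Running time.

Store $H$ as a dynamic tree [10]. This supports links, cuts, re-rooting and path maxima in $O(\log n)$ amortized time each. The candidates in Line 4 are the leaves, other than $\rho$, of the subtree formed by $\rho$ and the unfinished nodes. They can be maintained by counting degrees. Keep the bundles of each node in a heap, and in Line 5 always try the two lightest. One call then takes $O(n\log n)$ time.

Let $W=w(M)$. The algorithm succeeds for $B=W$, and we regard $B=0$ as a failure. Binary search finds an integer $B$ for which it succeeds while failing for $B-1$. Since $B_k(G)$ is a positive integer, Lemma 5 gives $B\le B_k(G)$. Together with Lemma 1(b) and Theorem 1, this proves our main result.

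**Theorem 3** *For every MST $M$ of $G$ and every $k$, the nodes can be covered by at most $k$ edge-disjoint subtrees of $M$, each of weight at most $\frac{17}5B_k(G)$. Such a cover can be computed from $M$ alone in $O(n\log n\log W)$ time. The price of the MST for trees is exactly $17/5$.*

The dependence on $W$ can be removed at a small cost. Let $\lambda$ be the $k$-th largest edge weight in $M$. By (F2), the edges of $G$ lighter than $\lambda$ form more than $k$ components, so $B_k(G)\ge\lambda$. Deleting the $k-1$ heaviest edges of $M$ shows that $B_k(G)\le n\lambda$. Binary search over a geometric grid in this range gives the ratio $17/5+\varepsilon$ after $O(\log(\varepsilon^{-1}\log n))$ calls.

### 4.2 $k$-tour cover

#### 4.2.1 Algorithm.

Doubling the trees of Theorem 3 bounds the price for tours by $34/5$. We do better by using a property of tours. A tour that meets several clusters must leave every one of them, whereas a tree saves one connection.

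---

**Algorithm 2** Tour-Cover$(M,k,B)$: compute a $k$-tour cover of $M$ of cost at most $4B$.

1. Divide all weights by $B$. Let $F$ be the forest on $V$ with no edges.
2. Scan the edges $e$ of $M$ in order of nondecreasing weight. Let $C$ and $C'$ be the components of $F$ that contain the ends of $e$. Add $e$ to $F$ unless both $w(C)+w(e)\ge1$ and $w(C')+w(e)\ge1$.
3. From each component of $F$, split off subtrees of weight in $[1,2)$ until the remaining tree weighs at most 2.
4. If there are now more than $k$ trees, **return** fail. Otherwise **return** the tours obtained by doubling them.

---

Line 3 uses the splitting step of [2], which we recall. Root the tree and take a lowest node $v$ whose subtree weighs at least 1. Every edge of $F$ weighs less than 1, so the subtree of each child, together with its edge to $v$, weighs less than 2. Split off one of these if it weighs at least 1. Otherwise collect them until their weight first reaches 1. The remainder keeps $v$ and is still a tree.

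#### 4.2.2 Correctness and approximation ratio.

Again let $B=1$. For $0\le t\le1$, let $F_t$ be the spanning forest formed by the edges of the final $F$ of weight at most $t$. Call a component $C$ of $F_t$ *active at time $t$* if $w(C)+t<1$.

For a subgraph or tour $X$, let $a_X(t)$ be the number of active components that meet $X$, and put $z(X)=\int_0^1a_X(t)\,dt$. For a subtree $C$ of $F$, let $\nu_C(t)$ be the number of its edges heavier than $t$. Then $C$ meets exactly $1+\nu_C(t)$ components of $F_t$. If $C$ is a component of $F_\tau$, then
$$\int_0^\tau\bigl(1+\nu_C(t)\bigr)\,dt=\tau+w(C).\tag{3}$$

**Lemma 6** *Line 3 divides each component $P$ of $F$ into at most $z(P)$ trees.*

**Proof** Let $\tau\le1$ be the first time at which $P$ contains an inactive component $C$. Before $\tau$, all components inside $P$ are active. So (3) gives $z(P)\ge\tau+w(C)\ge1$.

At any time $t$, the tree $P$ contains at most one inactive component. Otherwise, consider the edge whose addition first connected two of them. It weighs more than $t$, so Line 2 would have rejected it. Hence $a_P(t)\ge\nu_P(t)$, and integration gives $z(P)\ge w(P)$.

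If $P$ is not split, it yields one tree. If it is split $j\ge1$ times, it yields $j+1$ trees. In that case a weight of more than 2 remained before the last split, so $w(P)>j+1$. □

**Lemma 7** *Every tour $X$ in $G$ of length at most 1 satisfies $z(X)\le1$.*

**Proof** Let $C$ be active at time $t$. If an edge of $M$ of weight at most $t$ left $C$, it would have been rejected in Line 2. That would imply $w(C)+t\ge1$. So there is no such edge, and by (F2) every edge of $G$ leaving $C$ weighs more than $t$.

Suppose first that no active component ever contains all nodes of $X$. Then, at time $t$, the tour leaves each active component that it meets by an edge heavier than $t$. Different components are left in different steps of the tour. So $a_X(t)$ is at most the number of steps heavier than $t$. Integration shows that $z(X)$ is at most the length of $X$.

Otherwise, let $\tau$ be any time at which an active component $C$ contains all nodes of $X$. By (3), $\int_0^\tau a_X(t)\,dt\le\tau+w(C)<1$. After the supremum of these times, the nodes of $X$ lie in one inactive component, so $a_X(t)=0$. Hence $z(X)\le1$. □

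**Theorem 4** *For every MST $M$ of $G$ and every $k$, the nodes can be covered by at most $k$ tours in $M$, each of length at most $4L_k(G)$. Such a cover can be computed from $M$ alone in $O(n\log n\log W)$ time. The price of the MST for tours is exactly 4.*

**Proof** Suppose that $B\ge L_k(G)$, and let $X$ range over the tours of an optimal cover. Each active component lies in exactly one component $P$ of $F$ and meets at least one tour. By Lemmas 6 and 7, the number of trees is at most
$$\sum_Pz(P)\le\sum_Xz(X)\le k .$$
So Algorithm 2 succeeds. In the original units its trees weigh at most $2B$, and its tours have length at most $4B$.

One call takes $O(n\log n)$ time, with union-find in Line 2 and one bottom-up pass in Line 3. Binary search over the integers up to $2W$, as in Section 4.1.3, finds a successful $B\le L_k(G)$. Theorem 2 supplies the matching lower bound. □

## 5 Open questions

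Theorem 3 shows that one spanning tree serves every $k$ within a factor of $17/5$. Theorem 1 rules out a better factor only for minimum spanning trees. Does every graph have some other spanning tree that serves all $k$ within a smaller constant?

For the rooted covers of [2], the price of the MST is unbounded. To see this, attach $k$ roots by unit edges to one end of a path of $k^2$ unit edges, and join each root to its own block of $k$ path edges by an edge of weight 2. The optimum is at most $k+2$ in the graph and at least $k^2$ in its MST. It would be interesting to know how many edges must be added to the MST before a constant factor is possible for a given set of roots.
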